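# Threshold-based event-triggered control of unstable linear systems: the optimal average cost for large thresholds

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a controllable discrete-time linear plant, with spectral radius greater than one, whose input must be zero whenever the $\ell_\infty$-norm of its state is below a threshold $\varepsilon$. The state is measured exactly, the process noise is i.i.d. with a bounded density and finite variance, and the cost is quadratic with positive definite weights. We prove that the least average cost over all causal policies is of order $\varepsilon^2/\ln\varepsilon$ as $\varepsilon\to\infty$. The proof encloses it, asymptotically, between two values of a noise-free periodic problem. For a class of regular plants, which contains almost every plant of this kind, we determine the leading constant. It does not depend on the noise distribution, and it is the value of a scheduling problem built from the unstable eigenvalues and the energies of homoclinic pulses. For these plants, an asymptotically optimal controller sustains a periodic oscillation that makes the trigger fire at prearranged instants. A price on transmissions may be included. Examples show that dead-beat control can be worse than optimal by an arbitrarily large factor.

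## I. Introduction

Event-triggered control saves communication by acting only when a triggering condition holds. For first-order stochastic systems, the resulting trade-off between cost and communication was analyzed in [1], [2]. For higher-order systems, Molin and Hirche [3] studied the optimality of certainty equivalence when the controller and the trigger are designed jointly. Randomized triggers that preserve Gaussianity lead to explicit cost formulas [4], and rollout policies can be guaranteed to match or outperform periodic control [5], [6].

A different problem arises when the trigger is prescribed and only the controller can be chosen. Demirel, Ghadimi, Quevedo and Johansson [7] posed it for the rule that sets the input to zero while the state lies in a box of radius $\varepsilon$. They solved the noise-free finite-horizon problem by enumerating quadratic programs and gave an ultimate bound, proportional to $\varepsilon$, for a receding horizon implementation. With process noise, they traced the cost against the threshold by simulation. The cost of a fixed dead-beat controller under a threshold trigger was analyzed in [8]. These works leave open how well the *best* controller performs under noise, and what it looks like.

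We answer both questions for large thresholds. The order $\varepsilon^2/\ln\varepsilon$ is suggested by the classical logarithmic time that small noise needs to drive a state away from a hyperbolic equilibrium [9], [10]. That fact does not identify the optimum, because the controller influences when and where the state next leaves the box, and because one transmission usually cannot remove the noise from all unstable modes.

*Contributions.* Under Assumption 1 below, we establish the following.

1. For every controllable plant with spectral radius greater than one, the optimal average cost lies asymptotically between two values of a deterministic periodic problem. In particular, it is of order $\varepsilon^2/\ln\varepsilon$.
2. For regular plants, the optimal cost is $(\Gamma+o(1))\varepsilon^2/\ln\varepsilon$, where $\Gamma$ is given by a variational formula. An explicit policy attains this value.
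3. Almost every such plant is regular, and so are two explicit families.

*Outline.* Section II states the problem. Section III gives the periodic reduction and the controller. Section IV identifies the constant. Section V presents two examples, and Section VI concludes. The proofs are collected in the Appendix.

*Notation.* We write $|\cdot|$ for the Euclidean norm and its induced matrix norm, and $\|\cdot\|_\infty$ for the maximum norm. Time intervals consist of integers. The letters $c$ and $C$ denote positive constants that may change from line to line. They depend only on the plant, the weights, the transmission price and the noise distribution.

## II. Average-Cost Optimal Event-Triggered Control

The plant is
$$x(t+1)=Ax(t)+Bu(t)+w(t),\qquad x(t)\in\mathbb R^n,\quad u(t)\in\mathbb R^m. \tag{1}$$
As in [7], the controller receives every sample of the state. A *policy* $\pi$ selects $u(t)$ as a measurable, possibly randomized, function of $x(0),\dots,x(t)$, subject to
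$$u(t)=0\quad\text{whenever}\quad \|x(t)\|_\infty<\varepsilon. \tag{2}$$
A *transmission* is an instant at which $u(t)\ne0$. With $\ell(x,u)=x^\top Qx+u^\top Ru$ and a fixed price $\theta\ge0$, define
$$J_\varepsilon(\pi)=\limsup_{N\to\infty}\frac1N\,\mathbb E\sum_{t=0}^{N-1}\Big[\ell(x(t),u(t))+\theta\varepsilon^2\mathbf 1_{\{u(t)\neq0\}}\Big],\qquad J^\star_\varepsilon=\inf_\pi J_\varepsilon(\pi). \tag{3}$$
The choice $\theta=0$ gives the long-run version of the control loss simulated in [7, Section VI-C].

**Assumption 1.** The pair $(A,B)$ is controllable, and $A$ has spectral radius greater than one. The matrices $Q$ and $R$ are positive definite. The vectors $w(t)$ are i.i.d., with a bounded density on $\mathbb R^n$ and a finite second moment. The initial state is independent of the noise and has a finite second moment.

**Remark 1.** The controller may stay silent outside the box, since the actuator applies zero by default. We therefore count nonzero inputs rather than threshold crossings. This convention has no effect on (3) when $\theta=0$.

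*Discussion.* Put $\Lambda=\ln\varepsilon$ and $\sigma=1/\varepsilon$. Dividing states and inputs by $\varepsilon$ gives a problem with threshold $1$, noise $\sigma w(t)$ and cost $J_\varepsilon/\varepsilon^2$. We use these units in Sections III and IV and in the Appendix. A large threshold is thus equivalent to small noise. Each transmission costs at least $\lambda_{\min}(Q)$, so transmissions should be rare. They must nevertheless be placed so that the amplified noise can still be cancelled.

## III. Reduction to a Noise-Free Periodic Problem

Let $d\ge1$ be the number of eigenvalues of $A$ with modulus greater than one, counted with multiplicity. We call these eigenvalues, and their spectral subspace, *unstable*. Let $\Pi:\mathbb R^n\to\mathbb R^d$ be a surjective linear map whose kernel is the spectral subspace of the other eigenvalues. Define $F$ and $G$ by
$$\Pi A=F\Pi,\qquad G=\Pi B.$$
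Then $(F,G)$ is controllable, and $|F^{-t}|\le C\rho^t$ for some $\rho<1$ and all $t\ge0$.

**Definition 1.** The *authority* of a set $S\subseteq\mathbb Z$ at time $s$ is
$$\alpha(S,s)=\inf_{|y|=1}\ \sup_{t\in S,\ t\ge s}\big|y^\top F^{s-t}G\big|,$$
where an empty supremum is zero.

The reciprocal of the authority measures the input needed, at the instants in $S$, to cancel a disturbance present at time $s$. Since $[G,F^{-1}G,\dots,F^{1-n}G]$ has rank $d$, we have
$$\max_{r\le t<r+n}\big|y^\top F^{s-t}G\big|\ge c\,\big|y^\top F^{s-r}\big|\qquad\text{for all }y,r,s. \tag{4}$$

**Definition 2.** A *train* of period $p$ consists of a $p$-periodic set $S\subseteq\mathbb Z$ of *marks* and a $p$-periodic solution of $\bar x(t+1)=A\bar x(t)+B\bar u(t)$ such that:

- $\bar u(t)=0$ for $t\notin S$;
- $\|\bar x(t)\|_\infty\ge1$ for $t\in S$;
- $S$ contains $n$ consecutive integers.

Its cost is $p^{-1}\sum_{t=0}^{p-1}[\ell(\bar x(t),\bar u(t))+\theta\mathbf 1_S(t)]$.

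Let $D(L)$ be the least cost of a train with
$$p\le L^2\qquad\text{and}\qquad\alpha(S,s)\ge e^{-L}\ \text{ for all }s.$$
Fixing $p$, $S$ and a face of the box for each mark leaves a strictly convex quadratic program, as in [7]. Hence the minimum is attained whenever such a train exists. The function $D$ is nonincreasing and does not involve the noise.

To define the controller, set $W=e^{\sqrt\Lambda/2}$. Also set $T=\lceil C_0\Lambda\rceil$, with $C_0$ so large that, for large $\Lambda$,
$$|F^{-t}|\,(1+|G|)\le e^{-3\Lambda}\qquad\text{for all }t\ge T-1. \tag{5}$$

**Algorithm 1 (policy $\pi_\varepsilon$).** Take a train that attains $D(\Lambda-\sqrt\Lambda)$ and multiply its states and inputs by $1+1/\Lambda$. Call the result $(S,\bar x,\bar u)$.

1. *Wait.* Apply zero input until $\|x(t)\|_\infty\ge1$.
2. *Capture.* Apply the $n+1$ open-loop inputs of Lemma 1 (Appendix), which steer the noise-free plant from $x(t)$ to $\bar x(t+n+1)$ through states outside the box.
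3. *Track.* Apply $\bar u+v$. Regard the initial tracking error, and each later noise sample, as an impulse $\eta$ added to the state at some time $s$. For each impulse, add two terms to $v$. The first is the least-norm solution of
$$\sum_{t\in S\cap[s,s+T)}F^{s-t}Gv(t)=-F\Pi\eta. \tag{6}$$
The second is the least-norm input, on the first $n$ consecutive instants of $S$ from $s+T$ onward, that brings the remaining response to this impulse to zero.
4. *Restart.* Whenever $|w(t)|>W$, discard all pending inputs and return to step 1 at time $t+1$.

The policy is causal because $w(t)$ can be recovered from $x(t+1)$.

**Theorem 1.** *Let Assumption 1 hold. Then $c/L\le D(L)\le C/L$ for all large $L$. For all large $\varepsilon$, the policy $\pi_\varepsilon$ is well defined and satisfies (2). As $\varepsilon\to\infty$,*
$$(1-o(1))\,D(\Lambda+\sqrt\Lambda)\ \le\ \frac{J^\star_\varepsilon}{\varepsilon^2}\ \le\ \frac{J_\varepsilon(\pi_\varepsilon)}{\varepsilon^2}\ \le\ (1+o(1))\,D(\Lambda-\sqrt\Lambda). \tag{7}$$

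Theorem 1 allows repeated eigenvalues and additional eigenvalues on the unit circle. Its lower bound covers policies whose transmission times depend on the noise in any causal way. The upper bound uses transmission times fixed in advance, apart from rare restarts.

**Corollary 1.** *Under Assumption 1,*
$$c\,\varepsilon^2/\ln\varepsilon\le J_\varepsilon^\star\le C\,\varepsilon^2/\ln\varepsilon$$
*for all large $\varepsilon$. Moreover, $J_\varepsilon^\star\sim J_\varepsilon(\pi_\varepsilon)\sim\varepsilon^2D(\Lambda)$ as $\Lambda\to\infty$ outside a set of asymptotic density zero.*

## IV. The Leading Constant

In this section, $A$ has no eigenvalue on the unit circle. Let $P_s$ and $P_u$ be its stable and unstable spectral projections. For bounded $f$, the equation $x(t+1)=Ax(t)+f(t)$ has exactly one bounded solution on $\mathbb Z$, namely
$$(\mathcal Gf)(t)=\sum_s\mathcal G_{t-s}f(s),\qquad \mathcal G_t=\begin{cases}A^{t-1}P_s,&t\ge1,\\-A^{t-1}P_u,&t\le0.\end{cases}$$
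Negative powers are taken on the unstable subspace. The kernel decays exponentially in both directions.

**Definition 3.** A *pulse with $k$ marks* is a set $E$ of $k$ integers and an input $u$ that vanishes outside $E$, such that $x=\mathcal GBu$ satisfies $\|x(t)\|_\infty\ge1$ on $E$. Its *energy* is $\sum_{t\in\mathbb Z}\ell(x(t),u(t))$. Let $H_k$ be the infimum of these energies.

A pulse is a noise-free motion that tends to the origin in both time directions. Every finite set $E$ carries one. Indeed, $\mathcal G_0B\ne0$, so a generic input on $E$ makes every $x(t)$ with $t\in E$ nonzero, and this input can be scaled up. Thus $k\lambda_{\min}(Q)\le H_k<\infty$.

Order the unstable eigenvalues so that the numbers $\mu_i=\ln|\lambda_i|$ satisfy $\mu_1\ge\dots\ge\mu_d>0$. Select every $m$-th one:
$$q=\lceil d/m\rceil,\qquad \nu_j=\mu_{m(j-1)+1}\quad(1\le j\le q),\qquad \bar\nu=\nu_1+\dots+\nu_q.$$

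**Definition 4.** A *rhythm* is a cyclic list $(k_1,g_1),\dots,(k_r,g_r)$ with integers $k_i\ge1$, real gaps $g_i\ge0$ and $\sum g_i>0$. Its *spacing sequence* $(h_l)_{l\in\mathbb Z}$ is the periodic sequence formed by writing, for each $i$ in turn, $k_i-1$ zeros followed by $g_i$. The rhythm is *feasible* if
$$\nu_1h_{l+1}+\dots+\nu_qh_{l+q}\le1\qquad\text{for all }l. \tag{8}$$

A rhythm describes pulses with $k_i$ marks, separated by pauses of length about $g_i\ln\varepsilon$. Define
$$\Gamma=\inf_{\text{feasible rhythms}}\ \frac{\sum_i(H_{k_i}+\theta k_i)}{\sum_ig_i}. \tag{9}$$

If $t_1<\dots<t_q$ are the first $q$ elements of $S\cap[s,\infty)$ and $t_0=s$, put
$$\varphi(S,s)=\sum_{j=1}^q\nu_j(t_j-t_{j-1}).$$

**Definition 5.** The plant is *regular* if $A$ has no eigenvalue on the unit circle and, for every $\delta>0$, there is $C_\delta$ such that
$$|\ln\alpha(S,s)+\varphi(S,s)|\le\delta\,(t_q-s)+C_\delta \tag{10}$$
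whenever $S\cap[s,\infty)$ has at least $q$ elements.

**Proposition 1.** *Among controllable plants with spectral radius greater than one and no eigenvalue on the unit circle, the following are regular:*

*(i) every plant with $\operatorname{rank}G=d$, and in particular every plant with $d=1$;*

*(ii) every single-input plant whose unstable eigenvalues are real, positive and distinct;*

*(iii) Lebesgue-almost every plant $(A,B)$, for each $n$ and $m$.*

**Theorem 2.** *Let Assumption 1 hold and let the plant be regular. Then $0<\Gamma<\infty$ and*
$$\lim_{\varepsilon\to\infty}\frac{\ln\varepsilon}{\varepsilon^2}J^\star_\varepsilon=\lim_{\varepsilon\to\infty}\frac{\ln\varepsilon}{\varepsilon^2}J_\varepsilon(\pi_\varepsilon)=\Gamma.$$

Formula (9) separates the data of the problem. The weights and the geometry of the box enter only through the energies $H_k$. The timing constraints involve only the unstable eigenvalues and the number of inputs. The noise distribution does not enter.

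**Corollary 2.** *Under the hypotheses of Theorem 2, write $\tilde H_k=H_k+\theta k$.*

*(a) If $d\le m$, then $\Gamma=\nu_1\min_k\tilde H_k$.*

*(b) If $m<d\le2m$, then $\Gamma=\min\{(\nu_1+\nu_2)\tilde H_1,\ \nu_1\min_{k\ge2}\tilde H_k\}$.*

*(c) Let $r(\pi)=\limsup_N N^{-1}\sum_{t<N}\mathbb P(u(t)\ne0)$. Every family of policies with quadratic cost $O(\varepsilon^2/\ln\varepsilon)$ satisfies $\liminf r\ln\varepsilon\ge\bar\nu$. For each $\delta>0$, some such family satisfies $\limsup r\ln\varepsilon\le\bar\nu+\delta$.*

For a single input, $\bar\nu=\sum_i\ln|\lambda_i|$ is the entropy familiar from data-rate theorems [11].

## V. Examples

Both examples take $\theta=0$ and any noise allowed by Assumption 1.

**Example 1.** Let $n=m=1$, $A=a>1$ and $B=1$. Up to and including its first mark, a pulse accumulates a state cost of at least $Qa^2/(a^2-1)$. At its last mark it must return to zero, which costs at least $Ra^2$. A single mark attains both bounds. Hence
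$$J_\varepsilon^\star\sim H_1\ln a\,\frac{\varepsilon^2}{\ln\varepsilon},\qquad H_1=\frac{Qa^2}{a^2-1}+Ra^2.$$

Compare this with the dead-beat policy $\pi_{\rm db}$, which applies $u=-ax$ outside the box. In the original units, each of its renewal cycles has $x(t)=a^tZ_t$, where $Z_t=\sum_{i<t}a^{-i-1}w(i)$. The variables $Z_t$, $t\ge1$, converge almost surely to a limit $Z$. They and $Z$ have densities with a common bound. The cycle length $\tau$ therefore satisfies $\mathbb P(\tau>t)\le C\varepsilon a^{-t}$, and so $\mathbb E\tau\le\log_a\varepsilon+C$.

Fix $s\in[0,1)$, put $\varepsilon=a^{k+s}$, and let the integer $k$ tend to infinity. Let $\phi_s$ be the fractional part of $\log_a|Z|-s$. Almost surely, $|x(\tau-j)|/\varepsilon\to a^{\phi_s-j}$ for each $j\ge0$. By Fatou's lemma, the expected cycle cost is at least $(1-o(1))\,\varepsilon^2H_1\mathbb E\,a^{2\phi_s}$. Averaging $\mathbb E\,a^{2\phi_s}$ over $s$ and using the renewal-reward theorem gives
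$$\limsup_{\varepsilon\to\infty}\frac{J_\varepsilon(\pi_{\rm db})}{J_\varepsilon^\star}\ge\frac{a^2-1}{2\ln a}.$$
This factor exceeds one and is unbounded in $a$. Dead-beat control lets the noise determine the overshoot at the next crossing. The policy $\pi_\varepsilon$ leaves a small offset that brings the state back almost exactly to the threshold.

**Example 2.** Let $A=\operatorname{diag}(16,2)$, $B=(1,1)^\top$, $Q=I$ and $R=1$. This plant is regular by Proposition 1(ii). A single mark requires $|u|\ge2$, so
$$H_1=4\left(1+\tfrac13+\tfrac1{255}\right)=\tfrac{1364}{255}.$$
In a pulse with $k\ge2$ marks, the last input $u'$ and the preceding input $u$ satisfy $|u'|\ge2$ and $|u|/2+|u'|/4\ge1$. Thus $u^2+u'^2\ge5$. The two marked states cost at least $2$, so $H_k\ge7$.

Here $\nu_1=4\ln2$ and $\nu_2=\ln2$. Since $5H_1<28$, Corollary 2(b) gives
$$\Gamma=\tfrac{1364}{51}\ln2.$$
The optimum is attained by evenly spaced single transmissions, although no single transmission can cancel the noise in both modes.

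## VI. Conclusion

For controllable plants with spectral radius greater than one and nondegenerate noise, the optimal average cost under a state threshold $\varepsilon$ is of order $\varepsilon^2/\ln\varepsilon$. For regular plants, we found the leading constant and a controller that attains it by tracking a periodic orbit. The results are asymptotic and give no numerical error bound at moderate thresholds. We have not treated plants with spectral radius exactly one, and we have not shown that the limit in Theorem 2 exists for every non-regular plant.

## VII. Appendix

Throughout, $\Lambda$ and $L$ are sufficiently large.

### A. Three lemmas

**Lemma 1.** *For all $z,z'\in\mathbb R^n$, there are inputs $u(0),\dots,u(n)$, continuous in $(z,z')$, that steer the noise-free plant from $x(0)=z$ to $x(n+1)=z'$ with $\|x(t)\|_\infty\ge2$ for $1\le t\le n$. All states and inputs are bounded by $C(1+|z|+|z'|)$.*

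*Proof.* Call a trajectory with $x(0)=x(n+1)=0$ a loop. Take a nonzero column of $B$, and let $\zeta^r+a_1\zeta^{r-1}+\dots+a_r$ be its minimal polynomial under $A$, where $1\le r\le n$. Starting from zero, apply $1,a_1,\dots,a_r$ in the corresponding input channel. By minimality, the state is nonzero at times $1,\dots,r$ and zero at time $r+1$.

Delays by $0,\dots,n-r$ steps give, for each $t\in[1,n]$, a loop with $x(t)\neq0$. A real vector space is not a finite union of proper subspaces, so some loop is nonzero at all these times.

By controllability, there is a trajectory from $z$ to $z'$ that is linear in $(z,z')$. Add to it the loop multiplied by $C(1+|z|+|z'|)$, with $C$ large. ∎

**Lemma 2.** *For $a<b$, the equation $e(t+1)=Ae(t)+f(t)$ has a unique solution on $[a,b]$ with $e(a)$ in the unstable subspace and $\Pi e(b)=0$. It satisfies $\max|e|\le C(b-a)^n\max|f|$.*

*Proof.* Solve for the unstable component backward from $b$, and for the complementary spectral component forward from $a$. All matrix powers that occur are bounded by $C(b-a)^{n-1}$. ∎

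**Lemma 3.** *Fix a policy, a time $s$ and a deterministic unit vector $y\in\mathbb R^d$. Put*
$$X=y^\top F^{1-T}\Pi x(s+T)-\sum_{t=s}^{s+T-1}y^\top F^{s-t}Gu(t).$$
*For every $r>0$, conditionally on the history up to time $s$, the event $|X|\le\sigma r$ has probability at most $Cr^{2/(n+1)}$.*

*Proof.* By the dynamics,
$$X=y^\top F\Pi x(s)+\sigma\sum_{t=s}^{s+T-1}y^\top F^{s-t}\Pi w(t).$$
The inputs from time $s$ onward have disappeared. Condition also on $w(t)$ for all $t>s$. Since $|y^\top\Pi|\ge c$, the event confines $w(s)$ to a slab of width at most $Cr$. For any $M\ge1$, the density bound on the ball of radius $M$ and Markov's inequality outside it bound the probability by $CrM^{n-1}+CM^{-2}$. For $r\le1$, choose $M=r^{-1/(n+1)}$. For $r>1$, the claim is trivial. ∎

### B. Proof of Theorem 1

**The order of $D$.** If $t_1$ is the first mark at or after $s$, then $\alpha(S,s)\le C\rho^{t_1-s}$. Consecutive marks of a train admitted in $D(L)$ are therefore at most $CL$ apart. Each mark costs at least $\lambda_{\min}(Q)$, so $D(L)\ge c/L$.

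For the opposite bound, take $z$ in the unstable subspace with $\|z\|_\infty=1$, and put $k=\lfloor c_0L\rfloor$. Use Lemma 1 to steer from $z$ to the point $A^{-k}z$ of the unstable subspace, marking these $n+1$ instants. Then apply zero input for $k$ steps. This defines a train with period $p=k+n+1$ and total cost at most $C$ per period. By (4), its authority is at least $c|F|^{-p}$, which exceeds $e^{-L}$ if $c_0$ is small. Hence $D(L)\le C/L$.

**The upper bound in (7).** Put $L=\Lambda-\sqrt\Lambda$. The train in Algorithm 1 has $p\le\Lambda^2$. Its total cost per period is at most $C\Lambda$, so $|\bar x|,|\bar u|\le C\sqrt\Lambda$.

Divide time into *phases*, which start at time $0$ and at each restart. Given the initial state of a phase, its later states and inputs depend only on noise samples with $|w|\le W$. The deviation from the nominal trajectory during capture is therefore at most $C\sigma W=o(1)$. Thus capture respects (2), and each impulse in step 3 satisfies $|\eta|\le C\sigma W$.

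By (5) and $\alpha(S,s)\ge e^{-L}$,
$$\sum_{t\in S\cap[s,s+T)}F^{s-t}GG^\top(F^{s-t})^\top\succeq e^{-2L}I.$$
Hence (6) has a solution of norm at most $Ce^L|\eta|$. This solution makes the unstable component of the impulse response vanish at time $s+T$.

The second correction exists by controllability and is completed within $p+n$ further steps. Apply Lemma 2 from time $s-1$ to the start of that correction. It shows that the whole response and both corrections are bounded by $\Lambda^Ce^L|\eta|$. At most $C\Lambda^2$ responses are active at any time. Consequently, during tracking,
$$|x(t)-\bar x(t)|+|v(t)|\le\Lambda^Ce^L\sigma W=\Lambda^Ce^{-\sqrt\Lambda/2}\le\Lambda^{-3}. \tag{11}$$
At marks, $\|\bar x(t)\|_\infty\ge1+1/\Lambda$, and elsewhere the input is zero. So tracking also respects (2). By (11), any $k$ consecutive tracking steps of a phase cost at most $kD'+C\Lambda$, where
$$D'=(1+1/\Lambda)^2D(L)+\Lambda^{-2}=(1+o(1))D(L).$$

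Next we bound the cost of waiting and capture. If the input is zero on $[s,s+T)$ and $\|x(s+T)\|_\infty<1$, then $|X|\le Ce^{-3\Lambda}$ in Lemma 3. This event has conditional probability at most $1/2$. The expected waiting time in a phase, and hence its expected waiting cost, is therefore at most $C\Lambda$, conditionally on the history at its start.

If a phase starts at a state $z$ outside the box, capture begins at once. Otherwise, capture can begin only from a state of norm at most $C$. In both cases it costs at most $C(\Lambda+|z|^2)$.

Let $\beta=\mathbb P(|w|>W)\le Ce^{-\sqrt\Lambda}$. Put $Y(t)=|x(t)|^2$ if a phase starts at $t$, and $Y(t)=0$ otherwise. The preceding bounds give
$$|x(t)|^2+|u(t)|^2\le C\Lambda+C\sum_{j=0}^nY(t-j).$$
A phase starts at $t+1$ exactly when $|w(t)|>W$, and $w(t)$ is independent of $(x(t),u(t))$. Hence
$$\mathbb EY(t+1)\le C\sigma^2+C\beta\Big(\Lambda+\sum_{j=0}^n\mathbb EY(t-j)\Big).$$
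Since $\mathbb EY(0)<\infty$ and $C(n+1)\beta\le1/2$, we obtain $\limsup_t\mathbb EY(t)\le C(\sigma^2+\beta\Lambda)$. Summing the costs over all phases yields
$$J_\varepsilon(\pi_\varepsilon)/\varepsilon^2\le D'+C(\sigma^2+\beta\Lambda)=(1+o(1))D(L).$$

**The lower bound in (7).** Now put
$$L=\Lambda+\sqrt\Lambda,\qquad L_1=\Lambda+\tfrac12\sqrt\Lambda,\qquad N=\lfloor\Lambda^{5/4}\rfloor.$$
Fix any policy and any block of $N$ consecutive instants, relabelled $[0,N)$. Let $V$ be the cost incurred in the block and $S$ its set of transmissions. We shall prove that
$$V\ge(1-o(1))\,ND(L)\quad\text{with probability }1-o(1), \tag{12}$$
uniformly over policies and blocks. Taking expectations and summing over blocks then gives the lower bound.

Call the block *cheap* if $V\le ND(L)$. Only cheap blocks need attention. In a cheap block, $V\le C\Lambda^{1/4}$. Thus $S$ has at most $K=\lceil C\Lambda^{1/4}\rceil$ elements, and all states and inputs are bounded by $C\Lambda^{1/8}$.

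*Step 1: the realized transmission times have enough authority.* We claim that, outside an event of probability $o(1)$, a cheap block satisfies
$$\sigma|w(t)|\le e^{-\Lambda/2}\quad(0\le t<N),\qquad \alpha(S,s)\ge e^{-L_1}\quad(0\le s<N-T). \tag{13}$$
The first condition fails with probability at most $CNe^{-\Lambda}$.

For the second, fix a deterministic set $S'\subseteq[0,N)$ with at most $K$ elements, and a time $s\in[0,N-T)$ with $\alpha(S',s)<e^{-L_1}$. Choose a unit vector $y$ such that $|y^\top F^{s-t}G|<e^{-L_1}$ for all $t\in S'$ with $t\ge s$. If the block is cheap and $S=S'$, the variable in Lemma 3 satisfies
$$|X|\le C\Lambda^{1/8}\big(e^{-3\Lambda}+Ke^{-L_1}\big)\le\sigma\Lambda e^{-\sqrt\Lambda/2}.$$
This has probability at most $e^{-c\sqrt\Lambda}$. The number of pairs $(S',s)$ is at most
$$(N+1)^{K+1}=\exp\big(O(\Lambda^{1/4}\ln\Lambda)\big).$$
A union bound proves the claim. For the rest of the proof, fix a cheap realization satisfying (13).

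*Step 2: removing the noise and closing the orbit.* By (5) and (13), each interval $[s,s+T)$ with $0\le s<N-T$ contains a transmission. Put $M=\lceil\Lambda^{1/8}\rceil$. Each of the intervals $[0,MT)$ and $[N-(M+2)T,N-2T)$ then contains at least $M$ transmissions. Choose a transmission $a$ in the first and a transmission $b$ in the second such that
$$|x(a)|^2,\ |x(b)|^2\le CV/M\le C\Lambda^{1/8}.$$
Since $MT=O(\Lambda^{9/8})$, we have $b-a=(1-o(1))N$.

Apply Lemma 2 on $[a,b]$ with $f=\sigma w$. The solution satisfies $\max|e|\le\Lambda^Ce^{-\Lambda/2}$. Set
$$\kappa=(1-\max|e|)^{-1},\qquad \bar x=\kappa(x-e)\ \text{ on }[a,b],\qquad\bar u=\kappa u\ \text{ on }[a,b).$$
This is a noise-free trajectory, and $\|\bar x(t)\|_\infty\ge1$ on $S\cap[a,b]$.

Use Lemma 1 to steer from $\bar x(b)$ back to $\bar x(a)$, and repeat periodically. The result is a train with period $p=b-a+n+1\le L^2$. Its marks in one period are $S\cap[a,b)$ together with $b,\dots,b+n$. Its total cost per period is at most
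$$(1+o(1))V+C\Lambda^{1/8}. \tag{14}$$

*Step 3: the authority of this train.* Let $s\in[a,b]$ and $|y|=1$. By (13), some $t\in S$ with $t\ge s$ satisfies $|y^\top F^{s-t}G|\ge e^{-L_1}$. If $t<b$, then $t$ is a mark of the train. If $t\ge b$, then $|F^{b-t}G|\le C$, so $|y^\top F^{s-b}|\ge ce^{-L_1}$, and (4) applies to the marks starting at $b$. In both cases the supremum in Definition 1 is at least $ce^{-L_1}$.

Each remaining time $s\in(b,b+n]$ precedes $a+p$ by at most $n$ steps, which loses only a constant factor. The authority of the train is therefore at least $ce^{-L_1}\ge e^{-L}$ at all times.

It follows that (14) is at least $pD(L)$. Since $p=(1-o(1))N$ and $ND(L)\ge c\Lambda^{1/4}$, this proves (12). ∎

### C. Proof of Corollary 1

The order follows from Theorem 1. For large $X$, put $r=\sqrt{2X}$. The function $\ln D$ is nonincreasing, and its total variation on $[X-r,2X+r]$ is bounded by a constant. Hence
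$$\int_X^{2X}\ln\frac{D(\Lambda-r)}{D(\Lambda+r)}\,d\Lambda\le C\sqrt X.$$
The integrand exceeds $X^{-1/4}$ on a set of measure at most $CX^{3/4}$. The union of these sets over $X=2^k$ has density zero. Outside it, both ends of (7) are asymptotic to $D(\Lambda)$. ∎

### D. Proof of Theorem 2

By Theorem 1, it suffices to show that $LD(L)\to\Gamma$. The rhythm $(1,1/\bar\nu)$ is feasible, so $\Gamma<\infty$. Positivity will follow from $D(L)\ge c/L$.

**Upper bound.** Fix $\delta\in(0,1/2)$. Choose a feasible rhythm, and a pulse for each of its entries, such that the ratio in (9), computed with the energies of these pulses, is at most $\Gamma+\delta$.

Concatenate many copies of the list and insert one entry $(n,0)$, realized by a pulse on $n$ consecutive instants. Inserting zeros into the spacing sequence preserves (8), because the $\nu_j$ are nonincreasing. With enough copies, the ratio is at most $\Gamma+2\delta$.

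Replace each gap by $g_i'=(1-2\delta)g_i+\delta/\bar\nu$. All gaps are now positive, and each sum in (8) is at most $1-\delta$. Place the pulses periodically, with distance $\lfloor g_i'L\rfloor$ from the last mark of pulse $i$ to the first mark of the next.

The pulses are fixed as $L\to\infty$, so their overlaps are exponentially small. After scaling by $1+o(1)$, their sum is a train with period $O(L)$ and cost at most
$$\frac{\Gamma+2\delta+o(1)}{(1-2\delta)L}.$$
For every $s$, we have $\varphi(S,s)\le(1-\delta)L+O(1)$ and $t_q-s=O(L)$. Regularity gives $\ln\alpha(S,s)\ge-(1-\delta)L-o(L)\ge-L$. The train is thus admitted in $D(L)$. Letting $L\to\infty$ and then $\delta\to0$ gives $\limsup LD(L)\le\Gamma$.

**Lower bound.** Take a train $(S,\bar x,\bar u)$ that attains $D(L)$. It has at most $Cp/L$ marks per period, and $|\bar x|\le C\sqrt L$. Since $t_q-s\le\varphi(S,s)/\mu_d$, regularity and $\alpha(S,s)\ge e^{-L}$ imply $\varphi(S,s)\le L+o(L)$, uniformly in $s$.

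Take $s$ immediately after a mark. It follows that there is $L'=L+o(L)$ such that the distances between consecutive marks, divided by $L'$, satisfy (8).

Call such a distance *long* if it exceeds $2\sqrt L$. The other distances total at most $Cp/\sqrt L=o(p)$ per period, so the long ones total $(1-o(1))p$. Cut the train at the midpoint of every long distance. Each cut has at least $\sqrt L-2$ steps of zero input on both sides. Estimating the stable component forward and the unstable component backward shows that $|\bar x|\le C\sqrt L\,e^{-c\sqrt L}$ at the cuts.

Let $[a,b)$ be the $i$-th piece, with $k_i$ marks. Then
$$\bar x\,\mathbf 1_{[a,b)}=\mathcal G\big(B\bar u\,\mathbf 1_{[a,b)}+f\big),$$
where $f(a-1)=\bar x(a)$, $f(b-1)=-\bar x(b)$, and $f$ vanishes elsewhere. The $\ell_2$-norm of $\mathcal Gf$ is $o(1)$. Hence $\bar u\mathbf 1_{[a,b)}$, scaled by $1+o(1)$, is a pulse with $k_i$ marks. Since the piece costs at least $\lambda_{\min}(Q)$, the error is also relatively small. The cost of the piece is therefore at least $(1-o(1))(H_{k_i}+\theta k_i)$, uniformly in $i$.

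Let $g_i$ be the long distance that follows the last mark of piece $i$, divided by $L'$. The rhythm $(k_i,g_i)$ is feasible, since replacing the short distances by zero preserves (8). Therefore
$$pD(L)\ge(1-o(1))\sum_i(H_{k_i}+\theta k_i)\ge(1-o(1))\,\Gamma\sum_ig_i=(1-o(1))\,\Gamma p/L.\qquad∎$$

### E. Proof of Proposition 1

By translation, take $s=0$.

**Case (i).** Here $q=1$. Since $G$ has full row rank and the powers of $F^{-1}$ are bounded, the supremum in Definition 1 is comparable to $|y^\top F^{-t_1}|$. Thus $\alpha(S,0)$ is comparable to $1/|F^{t_1}|$. The spectral radius formula gives (10).

**Reduction of (ii) and (iii) to two determinants.** Related determinant and cofactor estimates were used by Park and Sahai [12] for nonuniformly sampled observability matrices.

Suppose that $F=V\operatorname{diag}(\lambda_i)V^{-1}$, and write $V^{-1}G=(\gamma_{il})$. List the columns of $V^{-1}F^{-t_1}G,\dots,V^{-1}F^{-t_q}G$ in order, and let $M$ consist of the first $d$ of them. Column $k$ belongs to time $\tau_k=t_{\lceil k/m\rceil}$ and to an input channel $l(k)$, so
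$$M_{ik}=\lambda_i^{-\tau_k}\gamma_{i,l(k)}.$$
Let $M'$ be $M$ without its first row and last column, with $\det M'=1$ if $d=1$. Put
$$E=\sum_{k=1}^d\mu_k\tau_k,\qquad E'=\sum_{k=1}^{d-1}\mu_{k+1}\tau_k,\qquad \tau=t_q+2.$$
With $\tau_0=0$, we have $E-E'=\sum_k\mu_k(\tau_k-\tau_{k-1})=\varphi(S,0)$. We claim that regularity follows from the uniform bounds
$$|\det M|\ge c\tau^{-C}e^{-E},\qquad|\det M'|\ge c\tau^{-C}e^{-E'}. \tag{15}$$

The $\mu_k$ are nonincreasing and the $\tau_k$ are nondecreasing. By the rearrangement inequality, each term of $\det M$ has modulus at most $Ce^{-E}$. Likewise, each cofactor has modulus at most $Ce^{-E'}$, because the smallest exponent results from deleting the largest $\mu_k$ and the largest $\tau_k$. Hence (15) gives
$$\alpha(S,0)\ge c/|M^{-1}|\ge c\tau^{-C}e^{-\varphi(S,0)}.$$

For the reverse inequality, let $v$ be the vector of cofactors of the last column of $M$. Then $|v|\ge|\det M'|$. The row $v^\top$ annihilates the first $d-1$ columns, which include all columns belonging to $t_1,\dots,t_{q-1}$. For $t\ge t_q$, each entry of $v^\top V^{-1}F^{-t}G$ is the determinant of $M$ with its last column replaced. By rearrangement, it has modulus at most $Ce^{-E}$.

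Take $y^\top$ to be the real or imaginary part of $v^\top V^{-1}$, whichever has the larger norm, normalized to unit length. This gives
$$\alpha(S,0)\le C\tau^Ce^{-\varphi(S,0)}.$$
The two bounds imply (10), which proves the claim.

**Case (ii).** Controllability gives $\gamma_{i1}\ne0$ for all $i$. Put $z_i=1/\lambda_i>0$. The bialternant formula [13, Ch. I] expresses $\det(z_i^{t_j})$, up to sign, as the Vandermonde determinant of the $z_i$ times a Schur polynomial. That polynomial has nonnegative integer coefficients and contains the monomial $\prod_jz_j^{t_j-j+1}$. Hence $|\det M|\ge ce^{-E}$. The same argument, applied to $z_2,\dots,z_d$, gives $|\det M'|\ge ce^{-E'}$.

**Case (iii).** For almost every plant, the eigenvalues are simple, equal moduli occur only in conjugate pairs, and all $\gamma_{il}$ are nonzero. Near such a plant, choose eigenvectors smoothly. Let $\zeta$ be the real vector consisting of:

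- the log-moduli of the $\lambda_i$ and $\gamma_{il}$, using one row from each conjugate pair;
- their arguments, for the chosen rows with nonreal $\lambda_i$.

These quantities can be varied independently, so $(A,B)\mapsto\zeta$ is a submersion, and preimages of null sets are null. It suffices to prove (15) for almost every $\zeta$ in a small compact box $U$ on which the ordering of the moduli is fixed. We use an elementary sublevel-set argument of van der Corput type.

Fix $t_1,\dots,t_q$ and one of the two determinants. Divide it by its diagonal term, whose modulus is comparable to $e^{-E}$ or $e^{-E'}$, respectively. Distinct permutations give distinct monomials, because the pairs $(\tau_k,l(k))$ are distinct. The quotient therefore has the form
$$f_0(\zeta)=1+\sum_{k=1}^K\pm e^{\omega_k\cdot\zeta},\qquad K<d!.$$
Each $\omega_k$ is a nonzero vector of Gaussian integers with $|\omega_k|\le C\tau$. By rearrangement, every term is bounded by $C$ on $U$. If $K=0$, there is nothing to prove.

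For each $k$, choose a coordinate $j=j(k)$ with $\omega_{k,j}\ne0$, and set
$$f_k=f_{k-1}-\omega_{k,j}^{-1}\,\partial_jf_{k-1}.$$
This operation removes the $k$-th exponential and preserves the constant term, so $f_K=1$. The second derivatives of all $f_k$ are bounded by $C\tau^{K+2}$ on $U$.

For $0<\eta\le1/2$, put $\eta_k=\eta^{3^{K-k}}$, so that $\eta_{k-1}=\eta_k^3$. Suppose that $|f_0(\zeta)|<\eta_0$, and let $k$ be the first index with $|f_k(\zeta)|\ge\eta_k$. Since $|\omega_{k,j}|\ge1$,
$$|f_{k-1}(\zeta)|<\eta_k^3,\qquad|\partial_jf_{k-1}(\zeta)|\ge\eta_k/2. \tag{16}$$
Divide each segment of $U$ in direction $j$ into at most $C\tau^{K+2}/\eta_k$ intervals, on each of which $\partial_jf_{k-1}$ varies by at most $\eta_k/4$. Two points of one interval that satisfy (16) are at most $8\eta_k^2$ apart. By Fubini's theorem and summation over $k$,
$$\operatorname{meas}\{\zeta\in U:|f_0(\zeta)|<\eta^{3^K}\}\le C\tau^{K+2}\eta. \tag{17}$$

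Choose $\eta=\tau^{-K-q-4}$. At most $\tau^q$ tuples of times have a given value of $\tau$, so the bounds (17) are summable over all tuples. By the Borel–Cantelli lemma, almost every $\zeta$ satisfies $|f_0(\zeta)|\ge\tau^{-C}$ for all but finitely many tuples. Letting $\eta\to0$ in (17) shows that, for almost every $\zeta$, none of the determinants vanishes. This proves (15), with $c$ depending on the plant. ∎

### F. Proof of Corollary 2

The minima exist because $H_k\ge k\lambda_{\min}(Q)$.

(a) For $q=1$, condition (8) says exactly that $g_i\le1/\nu_1$ for all $i$. The formula follows from (9).

(b) For $q=2$, the rhythms $(1,1/(\nu_1+\nu_2))$ and $(k,1/\nu_1)$ with $k\ge2$ are feasible. This gives the upper bound.

Conversely, consider a feasible rhythm with $r_1$ entries having $k_i=1$ and $r_2$ entries having $k_i\ge2$. Sum the constraints
$$\nu_1g_i+\nu_2g_{i+1}\mathbf 1_{\{k_{i+1}=1\}}\le1$$
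over the cycle. Add the inequality $\nu_2g_i\le\nu_2/\nu_1$ for each $i$ with $k_i\ge2$. The result is
$$\sum_ig_i\le\frac{r_1}{\nu_1+\nu_2}+\frac{r_2}{\nu_1}.$$
Substitution into (9) gives the lower bound.

(c) Summing (8) over one period gives $\bar\nu\sum g_i\le\sum k_i$. Together with the rhythm $(1,1/\bar\nu)$, this shows that
$$\theta\bar\nu\le\Gamma\le(H_1+\theta)\bar\nu\qquad\text{for every }\theta\ge0.$$
Suppose that a family of policies has quadratic cost at most $C_1\varepsilon^2/\ln\varepsilon$. Theorem 2, applied with any price $\theta>0$, gives $C_1+\theta\liminf r\ln\varepsilon\ge\theta\bar\nu$. Dividing by $\theta$ and letting $\theta\to\infty$ proves the first assertion.

For the second, use $\pi_\varepsilon$ with a fixed price $\theta\ge H_1\bar\nu/\delta$. Its quadratic cost is $O(\varepsilon^2/\ln\varepsilon)$, and $\theta\varepsilon^2r(\pi_\varepsilon)\le J_\varepsilon(\pi_\varepsilon)$. Hence $\limsup r\ln\varepsilon\le\Gamma/\theta\le\bar\nu+\delta$. ∎
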